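# Quasi-polynomial multi-sensor multi-Bernoulli filtering for analytic sensors in a bounded scene

Claude

*Autonomous unpublished manuscript*

**Abstract**—The exact multi-sensor update of a multi-Bernoulli density is a sum whose length is exponential in both the number of targets and the number of sensors. We show that in a bounded scene neither exponential is intrinsic. Suppose that the dimension $d$ is fixed, the clutter is Poisson, and the scene splits into $V$ cells on which the single-target likelihoods are either analytic and slowly varying, or negligible. Let $N$ bound the numbers of Bernoulli components, sensors and measurements per sensor. Given the prior masses of boxes, a deterministic algorithm computes the updated existence probabilities, intensity and cardinality distribution within a factor $e^{\pm\epsilon}$ in $\exp(O(V\log^{d+1}(N/\epsilon)))$ operations. The measurements need not be typical and the targets need not be separated. With multi-Bernoulli births and an analytic, slowly varying motion model, the same bound holds for the full Bayes filter over $N$ scans. Under the randomized exponential time hypothesis, and with up to $N$ sensors, the exponent is optimal up to a constant factor for Cauchy measurement noise. For Gaussian noise with a fixed scene and field of view, it is optimal up to a power of $\log\log N$.

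**Index Terms**—Random finite sets, multi-sensor multi-Bernoulli filter, data association, permanents, computational complexity.

## I. Introduction

Random Finite Set (RFS) theory gives an exact Bayes recursion for an unknown number of targets [1]. That recursion is regarded as intractable, so filters propagate a summary of it. The Probability Hypothesis Density (PHD) filter keeps the first-order moment [2]. Multi-Bernoulli filters keep an existence probability and a density for each potential target [1], [3].

With several sensors, even one update is difficult [4]. Saucan, Coates and Rabbat derived the exact multi-sensor update of a multi-Bernoulli density and based their MS-MeMBer filter on its PHD function [5]. Their formula is a sum over quasi-partitions of the measurements. With $M$ components and $M$ measurements from each of $s$ sensors, it has at least $(M!)^s$ terms. They retain a few terms by a greedy search. They also observe that the alternative of approximating after each sensor accumulates errors.

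Later filters use belief propagation [6] or Gibbs sampling [7]. Their iterations are cheap, but these works give no subexponential bound on the cost of a prescribed accuracy. A polynomial-time randomized approximation is known for one sensor and one scan [8]. Barvinok's quasi-polynomial algorithm for multi-dimensional permanents requires all association weights to be within a relative distance of order $1/s$ of a constant [9]. Multi-sensor weights can differ by factors exponential in $s$, even for closely spaced targets.

In this paper we determine the cost of an accurate update for analytic sensors with Poisson clutter in a bounded scene. Let the scene have $V$ cells in the sense of Section II, and let $N$ bound the numbers of components, sensors, measurements per sensor and scans. We prove three results.

1. The multi-target likelihood is determined, within a small relative error, by the low-order moments of the target positions in each cell.
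2. The update can therefore be computed within a factor $e^{\pm\epsilon}$ in $\exp(O(V\log^{d+1}(N/\epsilon)))$ operations. With multi-Bernoulli births and a similarly regular motion model, so can the Bayes filter, with no projection between scans.
3. Under the randomized exponential time hypothesis, the exponent cannot be improved by more than a constant factor for this class of sensors. The hard instances have $N$ sensors.

For example, for position sensors with Cauchy noise in a fixed planar scene, an update of fixed accuracy has complexity $\exp(\Theta(\log^3N))$ under that hypothesis. To our knowledge, no earlier method guarantees relative accuracy for such models at a cost subexponential in both targets and sensors. The constants are large, and we do not propose the algorithm as a practical replacement for that of [5].

Two earlier ideas are essential. The first is Barvinok's zero-free region for permanents, with the resulting low-degree approximation of their logarithms [9]. The second is moment matching within groups, followed by dynamic programming over rounded moments. It was developed for sums of independent categorical variables by Daskalakis and Papadimitriou [10] and by Diakonikolas, Kane and Stewart [11]. Those results bound total variation, and related work on permutation mixtures bounds $\chi^2$ divergence [12]. Such bounds control a posterior only on average over the data. We prove a pointwise bound whose Lipschitz constant does not depend on the number of targets. This allows the moments to be rounded to $O(\log(N/\epsilon))$ bits, which gives the optimal exponent.

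Section II sets out the model. Section III treats the likelihood of one sensor, and Section IV derives the multi-sensor update and the filter. Section V counts operations, Section VI gives the lower bound, and Section VII concludes. The longer proofs are in the appendices.

## II. Random Finite Set Model

The dimension $d$ is fixed, and implied constants may depend on it. The *scene* $\mathbb X\subset\mathbb R^d$ is a disjoint union of $V$ cubes, called *cells*. A multi-target state $X$ is a finite set of points of $\mathbb X$, with repetitions allowed. A multi-Bernoulli RFS is a union of independent components. Component $j$ exists with probability $r^{(j)}$ and then has distribution $p^{(j)}$, which may be a density or a set of weighted particles.

The integer $N\ge3$ bounds the number $s$ of sensors, the number of measurements per sensor and scan, the number $T$ of scans, and the total number of initial and birth components. We take $0<\epsilon<1$ and put $\ell=\log(N/\epsilon)$. We write $u\approx_\delta v$ if $e^{-\delta}v\le u\le e^\delta v$. For measures, this is required on every measurable set.

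A sensor has detection probability $p_D(x)$, likelihood $h(z|x)$, and Poisson clutter whose intensity $\kappa$ is positive at the measurements. Given $Z=\{z^1,\dots,z^m\}$, define
$$g_0(x)=1-p_D(x),\qquad g_l(x)=p_D(x)h(z^l|x)/\kappa(z^l).$$
An *association* is a map $a:\{1,\dots,n\}\to\{0,\dots,m\}$ that takes each nonzero value at most once. The density of $Z$ given $X=\{x_1,\dots,x_n\}$ is $e^{-\int\kappa}\prod_l\kappa(z^l)$ times
$$L(X)=\sum_a\prod_{j=1}^n g_{a(j)}(x_j).\tag{1}$$
The sensors are conditionally independent. A prior $\pi$ is thus updated to the law proportional to $\pi(dX)\prod_{i=1}^sL_i(X)$, whose normalizing constant we assume positive. Expanding this product gives the sum over quasi-partitions in [5].

In a cell with center $c$ and half-side $\rho$, we use the local coordinate $y=(x-c)/\rho\in[-1,1]^d$. Let $K=128d^2$ and $\mathbb D=\{y\in\mathbb C^d:\max_i|y_i|\le K\}$.

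**Definition II.1.** A function $g\ge0$ is *flat* on a cell if $g(c+\rho y)=g(c)\tilde g(y)$ there, where $\tilde g$ is holomorphic near $\mathbb D$, $\tilde g(0)=1$, and $|\tilde g-1|\le1/2$ on $\mathbb D$. In particular, the zero function is flat.

**Assumption A.** For every sensor, scan and cell, $g_0$ is flat. Each other $g_l$ is either flat or *negligible*, meaning that $g_l\le\epsilon g_0/(12N^5)$ on the cell.

Between scans $k$ and $k+1$, targets evolve independently. A target at $x$ survives and moves to $x'\in\mathbb X$ with density $b_k(x'|x)=p_S(x)f_{k+1|k}(x'|x)$. With the remaining probability $b_k(\dagger|x)$ it dies or leaves the scene, and is removed. The initial state and the births are independent multi-Bernoulli RFSs.

**Assumption B.** For every $k$ and every $x'\in\mathbb X\cup\{\dagger\}$, the function $b_k(x'|\cdot)$ is flat on every cell.

Assumption B is needed only for more than one scan. The next proposition, proved in Appendix A, gives the number of cells for standard models.

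**Proposition II.2.** Let $\mathbb X=[0,W]^d$ with $W\ge1$. There is a constant $c_0>0$, depending only on $d$ and the parameters called fixed, for which the following hold.

(a) *Gaussian noise.* Let $p_D<1$ be constant and $h(z|x)=\mathcal N(z;H(x),R)$. Let $R^{-1/2}H$ be holomorphic and 1-Lipschitz within complex distance 1 of $\mathbb X$. Suppose that $p_D\det(2\pi R)^{-1/2}\le N(1-p_D)\kappa(z)$ at each measurement. Then Assumption A holds for $\rho\le c_0/\sqrt\ell$, so $V=O(W^d\ell^{d/2})$ suffices.

(b) *Bounded field of view.* Suppose that, with fixed probability $p<1$, a target at $x$ generates a point with law $\mathcal N(x,I)$. The point is reported if it lies in a box $\Omega\supseteq\mathbb X$ of diameter $D$. Then all $g_l$ are flat for $\rho\le c_0/D$, so $V=O(W^dD^d)$ suffices.

(c) *Cauchy noise.* Let $p_D$ be constant and $h(z|x)=\prod_i[\pi(1+(z_i-x_i)^2)]^{-1}$. Then all $g_l$ are flat for $\rho\le c_0$, so $V=O(W^d)$ suffices.

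(d) *Linear-Gaussian motion.* Let $f_{k+1|k}(x'|x)=\mathcal N(x';Fx,Q)$, with $F$, $Q\succ0$ and $p_S<1$ fixed. Then Assumption B holds for $\rho\le c_0/W$, so $V=O(W^{2d})$ suffices.

After a choice of units, (a) includes the linear sensors of [5]. It also includes their Doppler-bearing sensors when the scene stays away from the sensors and bearings are taken on a fixed branch.

## III. Single Sensor Likelihood

### A. Dependence on moments

For a cell $C$ and a multi-index $\alpha\in\mathbb N^d$, define the moment
$$P_{C,\alpha}(X)=\sum_{x\in X\cap C}y(x)^\alpha .$$
To cover motion as well as measurement, we allow (1) to carry an arbitrary weight $\omega\ge0$ that depends on the set of nonzero values of $a$:
$$L_\omega(X)=\sum_a\omega(\operatorname{im}a\setminus\{0\})\prod_jg_{a(j)}(x_j).\tag{2}$$
The following theorem is the basis of both complexity bounds. Appendix B contains its proof.

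**Theorem III.1.** Let $g_0,\dots,g_m$ be flat on every cell. Let $X$ and $X'$ have the same number of points in each cell, and $n$ points in all. Then, for every integer $q\ge1$, we have $L_\omega(X)\approx_\delta L_\omega(X')$ with
$$\delta=\frac12\sum_C\ \max_{1\le|\alpha|\le q}\big|P_{C,\alpha}(X)-P_{C,\alpha}(X')\big|+n8^{-q}.\tag{3}$$

### B. Signatures

Let $q$ be the least integer with $B:=8^q\ge24N^4/\epsilon$. From now on, put $\delta=\epsilon/(6N^3)$.

Divide every cell into $(2qB)^d$ congruent *pixels*. For $x\in C$, let $\bar y$ be the local coordinate of the center of its pixel. The *signature* $\sigma(x)$ is an integer vector indexed by the pairs $(C',\alpha)$ with $|\alpha|\le q$. Its entry is $B\bar y^\alpha$ rounded to the nearest integer if $C'=C$, and zero otherwise. We set $\sigma(X)=\sum_{x\in X}\sigma(x)$. The entries with $\alpha=0$ record the number of targets in each cell exactly.

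Let $\mathcal S$ be the set of signatures of states with at most $N$ points. Then
$$|\mathcal S|\le(2NB+1)^{V(q+1)^d}=\exp\big(O(V\ell^{d+1})\big).\tag{4}$$
For each $S\in\mathcal S$, fix a representative state $X_S$ with signature $S$.

Evaluating (1) directly at $X_S$ would still take exponential time. We instead tabulate it one measurement at a time:
$$\hat L^0(S)=\prod_{x\in X_S}g_0(x),\qquad
\hat L^l(S)=\hat L^{l-1}(S)+\sum_{x\in X_S}g_l(x)\,\hat L^{l-1}(S-\sigma(x)).\tag{5}$$

**Lemma III.2.** Under Assumption A, $\hat L^m(\sigma(X))\approx_{2N\delta}L(X)$ for every $X$ with at most $N$ points.

The proof is given in Appendix C.

## IV. Multi-Sensor Update and Bayes Filter

### A. Multi-Bernoulli update

Let $\hat L(S)$ be the product of the final tables (5) of the $s$ sensors. Consider a multi-Bernoulli prior with $M$ components. Let $\mu_j$ be the law of the signature of component $j$, taken to be zero when the component is absent. Signatures add and the components are independent, so $\sigma(X)$ has law $\mu=\mu_1*\dots*\mu_M$. Let $\mu_{-j}$ be this convolution with $\mu_j$ omitted.

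Denote by $D^{(j)}$ the exact posterior intensity of component $j$. Its integral is the updated existence probability of that component, and $\sum_jD^{(j)}$ is the updated PHD function of [5].

**Theorem IV.1.** Under Assumption A, the law proportional to $\pi(dX)\hat L(\sigma(X))$ is within a factor $e^{\pm\epsilon}$ of the exact updated law. Moreover, for every $j$ and $x$,
$$D^{(j)}(x)\approx_\epsilon\hat D^{(j)}(x):=r^{(j)}p^{(j)}(x)\,
\frac{\sum_S\mu_{-j}(S)\hat L(S+\sigma(x))}{\sum_S\mu(S)\hat L(S)} .\tag{6}$$

The cardinality distribution is read from the weights $\mu(S)\hat L(S)$, since $S$ determines the number of targets. The functions $\hat D^{(j)}$ define a marginal multi-Bernoulli density, as in [13], with only $M$ components. Its PHD function is within $e^{\pm\epsilon}$ of the one that the MS-MeMBer filter aims to match. Each sensor forms its table separately, so the result does not depend on the order of the sensors.

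### B. Recursion without projection

Let $Q_k(X,\cdot)$ be the law of the state at scan $k+1$ given the state $X$ at scan $k$. It is multi-Bernoulli, with one component for each point of $X$ and each possible birth. Write $\mathsf P_k(X,S')=Q_k(X,\{\sigma=S'\})$, and let $\hat L_k$ be the table of scan $k$. Define
$$w_1(S)=\mu(S)\hat L_1(S),\qquad
w_{k+1}(S')=\hat L_{k+1}(S')\sum_Sw_k(S)\,\mathsf P_k(X_S,S').\tag{7}$$

**Theorem IV.2.** Under Assumptions A and B, the following hold.

(i) For every $1\le k<T$, the exact predicted law of the unlabeled state at scan $k+1$ is within a factor $e^{\pm\epsilon}$ of the multi-Bernoulli mixture
$$\frac{\sum_Sw_k(S)\,Q_k(X_S,\cdot)}{\sum_Sw_k(S)} .\tag{8}$$
Multiplying (8) by $\hat L_{k+1}\circ\sigma$ and normalizing gives the exact updated law within the same factor.

(ii) Draw $S_1,\dots,S_T$ with probability proportional to
$$\mu(S_1)\prod_{k<T}\mathsf P_k(X_{S_k},S_{k+1})\prod_{k\le T}\hat L_k(S_k).\tag{9}$$
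Draw $X_1$ from the initial law conditioned on $\sigma=S_1$. Then draw each $X_{k+1}$ from $Q_k(X_k,\cdot)$ conditioned on $\sigma=S_{k+1}$, keeping component labels. The resulting law is within a factor $e^{\pm\epsilon}$ of the exact posterior law of all labeled trajectories.

Both theorems are proved in Appendix D. The signature is a sum over targets, so its mean is determined by the PHD function. Theorem IV.2 says that the distribution of this sum carries the whole filter.

## V. Implementation and Complexity

We charge one unit for an arithmetic operation, an evaluation of a model function, or the mass that an initial, birth or transition distribution gives to a box. For sampling, we also charge one unit for a draw from such a distribution restricted to a box. The filter has four steps.

1. Starting from the empty state, add one pixel center at a time, up to $N$ points. Keep one state for each new signature. This constructs $\mathcal S$ and its representatives.
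2. Form $\mu$ and each $\mathsf P_k(X_S,\cdot)$ by convolving one Bernoulli component at a time. Only signatures with $w_k(S)>0$ are needed, so no state has more than $N$ points.
3. For each scan, form the tables (5) and apply (7).
4. Obtain the PHD function by summing the numerators and the denominators of (6) separately over the terms of (8), with weights $w_k(S)$.

The law (9) is a finite Markov chain and is sampled backwards from (7). To sample a multi-Bernoulli RFS with a prescribed signature $S$, visit its components in reverse order. For component $j$, choose an outcome $o$, either a pixel or absence, with probability proportional to
$$\Pr(o)\,(\mu_1*\dots*\mu_{j-1})(S-\sigma(o)).$$
Subtract $\sigma(o)$ from $S$ and, if $o$ is a pixel, draw the state inside it.

Each step costs a polynomial in $N$, $|\mathcal S|$ and the number $V(2qB)^d$ of pixels. By (4), we obtain the following.

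**Corollary V.1.** Under their respective assumptions, the update of Theorem IV.1 and the filter and sampler of Theorem IV.2 take $\exp(O(V\log^{d+1}(N/\epsilon)))$ operations. The update and the filter are deterministic.

The weights are formed by sums, products and quotients of nonnegative numbers, so no cancellation occurs. Mantissas of length polynomial in $V\ell$ suffice.

## VI. Lower Bound

The randomized exponential time hypothesis (rETH) states that, for some $c>0$, no bounded-error randomized algorithm decides 3-SAT on $v$ variables in time $O(2^{cv})$; see [14] for the deterministic version.

Consider one scan with $N$ identical position sensors. Each generates a detection with probability $1/2$ and has one clutter point on average. Each prior component has $r^{(j)}\in\{1/2,1\}$ and one or two equally weighted particles. Input numbers have $O(\log N)$ bits. The task is to estimate the updated existence probability of one component within an additive error of $1/3$.

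**Theorem VI.1.** Assume rETH and fix $d\ge1$. There is $c>0$ such that no bounded-error randomized algorithm performs this task in time $N^{O(1)}e^{cE}$, where $E$ is given below.

| Case | Noise and scene | Lower exponent $E$ | Upper exponent |
|---|---|---|---|
| 1 | Cauchy, scene $[0,W]^d$ | $W^d\log^{d+1}N$ | $O(W^d\log^{d+1}N)$ |
| 2 | Gaussian, scene and field of view $[0,1]^d$ | $\log^{d+1}N/(\log\log N)^d$ | $O(\log^{d+1}N)$ |
| 3 | Gaussian, scene $[0,W]^d$ | $W^d\log^{d/2+1}N$ | $O(W^d\log^{3d/2+1}N)$ |

Here $W$ may be any fixed positive integer, or $\lceil N^\gamma\rceil$ for any fixed rational $0<\gamma\le c$. The three cases are instances of Proposition II.2(c), (b) and (a), respectively, and the last column is Corollary V.1 with constant $\epsilon$.

Appendix E gives the proof. Many sensors together resolve a fine grid of sites and measure the total displacement of the targets at each site to $\Theta(\log N)$ digits. Each digit enforces one constraint of a satisfiability problem. When that problem has a solution, the measurements used are within total variation $o(1)$ of those produced by a state in the support of the prior.

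## VII. Conclusions

For analytic sensors with Poisson clutter in a fixed scene, the multi-sensor multi-Bernoulli update has a quasi-polynomial approximation scheme with relative error. Under Assumption B, so does the Bayes filter. Under rETH, the exponent is optimal for this class, including its linear growth with the volume of the scene. A polylogarithmic gap in the exponent remains for Gaussian sensors with an unrestricted field of view. The lower bound also leaves open whether a fixed number of sensors allows polynomial time in a fixed scene.

## Appendix A: Proof of Proposition II.2

The estimates below apply to any cube centered in $\mathbb X$. For a Gaussian likelihood, put $\zeta=R^{-1/2}(z-H(c))$ and $u=R^{-1/2}(H(c+\rho y)-H(c))$. Then $|u|\le K\sqrt d\,\rho$ on $\mathbb D$, and
$$h(z|c+\rho y)/h(z|c)=\exp(\zeta\cdot u-u\cdot u/2).\tag{10}$$

For (a), let $G=1+\sqrt{2\log(12N^6/\epsilon)}$, and take $\rho$ so small that $|u|\le1/(4G)$. If $|\zeta|\le G$, the exponent in (10) has modulus below $1/3$, so $g_l$ is flat. Otherwise $|\zeta-u|\ge G-1$ on the real cell. Then $g_l/g_0\le Ne^{-(G-1)^2/2}=\epsilon/(12N^5)$.

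For (b), let $\phi$ be the standard Gaussian density. We have $g_l(x)=p\phi(z^l-x)/\kappa(z^l)$ and $g_0(x)=1-p\int_\Omega\phi(z-x)\,dz$. Since $|\zeta|\le D$, the choice $\rho\le c_0/D$ keeps (10) within $(1-p)/2$ of 1 for every $z\in\Omega$. Hence each $g_l$ with $l\ge1$ is flat. Integration gives
$$|g_0(c+\rho y)-g_0(c)|\le(1-p)/2\le g_0(c)/2,$$
so $g_0$ is flat too.

Part (d) follows in the same way, with $\Omega=\mathbb X$, $p=p_S$, $|\zeta|=O(W)$ and $|u|=O(\rho)$.

For (c), apply in each coordinate the bound
$$\left|\frac{1+(\zeta-u)^2}{1+\zeta^2}-1\right|\le|u|+|u|^2,\qquad \zeta\in\mathbb R,\ u\in\mathbb C.\qquad\blacksquare$$

## Appendix B: Proof of Theorem III.1

We use the following result of Barvinok [9, Theorem 1.3]: *a complex square matrix whose entries all satisfy $|z_{jl}-1|\le1/2$ has nonzero permanent.*

**Reduction to one cell.** Let $n_C$ be the number of targets in $C$. Group the associations in (2) by the sets $J_C$ of measurements assigned to each cell. The contribution of one group is
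$$\omega\Big(\bigcup_CJ_C\Big)\prod_C\frac{\operatorname{per}A_C}{(n_C-|J_C|)!}.$$
The rows of $A_C$ are indexed by the targets in $C$. Its columns are the functions $g_l$ for $l\in J_C$, together with $n_C-|J_C|$ copies of $g_0$.

All contributions are nonnegative, and the same groups occur for $X$ and $X'$. We may therefore compare the permanents one at a time, after removing the factor $g(c)$ from each column. Write $n$ for $n_C\ge1$, renumber the columns, and set
$$F(y_1,\dots,y_n)=\log\frac{\operatorname{per}[\tilde g_l(y_j)]_{j,l=1}^n}{n!}.$$
Let $\mathbf y$ and $\mathbf y'$ be $n$-tuples in $[-1,1]^d$ whose moments of orders $1,\dots,q$ differ by at most $\Delta$. It suffices to prove
$$|F(\mathbf y)-F(\mathbf y')|\le\Delta/2+n8^{-q}.\tag{11}$$

**Symmetric expansion.** By Barvinok's theorem, $F$ has a holomorphic branch near $\mathbb D^n$ with $F(0)=0$. This branch is symmetric in $y_1,\dots,y_n$, and $\operatorname{Re}F\le n\log(3/2)\le n/2$ on $\mathbb D^n$.

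A *type* is a finitely supported family $\lambda=(\lambda_\alpha)_{\alpha\ne0}$ of nonnegative integers. Put
$$r=\sum_\alpha\lambda_\alpha,\qquad|\lambda|=\sum_\alpha|\alpha|\lambda_\alpha,\qquad\lambda!=\prod_\alpha\lambda_\alpha!.$$
Let $m_\lambda(\mathbf y)$ be the coefficient of $t^\lambda=\prod_\alpha t_\alpha^{\lambda_\alpha}$ in
$$\prod_{j=1}^n\Big(1+\sum_{\alpha\ne0}t_\alpha y_j^\alpha\Big).\tag{12}$$
It is a sum of $\nu_\lambda=\binom nr r!/\lambda!$ monomials. By symmetry, the Taylor series of $F$ is $\sum_\lambda c_\lambda m_\lambda$, over the types with $1\le r\le n$.

Let $\theta=1/(4d)$, so that $K\theta=8/\theta$. We have
$$\sum_{\alpha\ne0}\theta^{|\alpha|}=(1-\theta)^{-d}-1\le\frac13,\qquad
\sum_{\lambda\ne0}\theta^{|\lambda|}=\prod_{\alpha\ne0}(1-\theta^{|\alpha|})^{-1}-1\le\frac12.\tag{13}$$

**Bound on the coefficients.** Fix a type $\lambda$. Choose complex numbers $t_\alpha$ with $|t_\alpha|=\theta^{|\alpha|}$ on its support, and set $t_\alpha=0$ elsewhere. By (13), the function
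$$1+2\operatorname{Re}\sum_\alpha t_\alpha e^{-i\alpha\cdot\vartheta}$$
is a probability density with respect to the uniform law on $[0,2\pi)^d$. Draw $\vartheta$ from it, and let $Y_1,\dots,Y_n$ be independent copies of $K(e^{i\vartheta_1},\dots,e^{i\vartheta_d})$. Then $\mathbb E Y_j^\alpha=K^{|\alpha|}t_\alpha$ for $\alpha\ne0$. Consequently,
$$\Phi(t):=\mathbb EF(Y_1,\dots,Y_n)=\sum_{\lambda'}c_{\lambda'}\nu_{\lambda'}K^{|\lambda'|}t^{\lambda'}.$$

We now use Carathéodory's coefficient argument. As a function of the phases of the $t_\alpha$, the quantity $n/2-\operatorname{Re}\Phi$ is nonnegative and has mean $n/2$. All its Fourier coefficients thus have modulus at most $n/2$. The one at frequency $\lambda$ is $-\frac12c_\lambda\nu_\lambda(K\theta)^{|\lambda|}$. Hence
$$|c_\lambda|\nu_\lambda\le n(\theta/8)^{|\lambda|}.\tag{14}$$

**Bound on the symmetric polynomials.** Let $A$ and $A'$ be the formal logarithms of (12) at $\mathbf y$ and $\mathbf y'$. The coefficient of $t^\lambda$ in $A$ is
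$$(-1)^{r-1}\frac{(r-1)!}{\lambda!}\sum_jy_j^{\sum_\alpha\lambda_\alpha\alpha},$$
and the last sum is a moment of order $|\lambda|$.

Put $\tau=\sum_\alpha t_\alpha$, and discard all monomials with $|\lambda|>q$. Coefficientwise in absolute value, $A$ and $A'$ are dominated by $-n\log(1-\tau)$. Likewise, $A-A'$ is dominated by $-\Delta\log(1-\tau)$, and hence by $\Delta\tau/(1-\tau)$. The identity
$$e^A-e^{A'}=(A-A')\int_0^1e^{uA+(1-u)A'}\,du$$
shows that $e^A-e^{A'}$ is dominated by $\Delta\tau(1-\tau)^{-n-1}$. For $|\lambda|\le q$ and $r\le n$, it follows that
$$|m_\lambda(\mathbf y)-m_\lambda(\mathbf y')|
\le\Delta\binom{n+r-1}{r-1}\frac{r!}{\lambda!}
=\frac{\Delta r}{n}\,\nu_\lambda\prod_{i=0}^{r-1}\frac{n+i}{n-i}.$$
The product is nonincreasing in $n$, and at $n=r$ it equals $\binom{2r-1}{r}\le4^r$. Since $r\le2^r$ and $r\le|\lambda|$,
$$|m_\lambda(\mathbf y)-m_\lambda(\mathbf y')|\le\frac\Delta n\,8^{|\lambda|}\nu_\lambda.\tag{15}$$

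**Summation.** Use (14) and (15) for $|\lambda|\le q$, where the factors $n$ cancel. Use (14) and $|m_\lambda|\le\nu_\lambda$ for the other types. This gives
$$|F(\mathbf y)-F(\mathbf y')|\le\Delta\sum_{1\le|\lambda|\le q}\theta^{|\lambda|}+2n8^{-q}\sum_{|\lambda|>q}\theta^{|\lambda|}.$$
By (13), this proves (11). Adding the errors over the cells gives (3). $\blacksquare$

## Appendix C: Proof of Lemma III.2

In local coordinates, a point is within $1/(2qB)$ of its pixel center in the maximum norm. Thus $|\sigma_{C,\alpha}(x)/B-y(x)^\alpha|\le1/B$ for $x\in C$ and $|\alpha|\le q$.

Suppose that $\sigma(X)=\sigma(X')$ and $|X|\le N$. The cell counts then agree, and the moments in $C$ up to order $q$ differ by at most $2n_C/B$. For flat functions, Theorem III.1 gives
$$L_\omega(X)\approx_{2N/B}L_\omega(X'),\qquad 2N/B\le\delta/2.\tag{16}$$

Under Assumption A, let $L'$ be (1) with each $g_l$ replaced by zero on the cells where it is negligible. Then (16) applies to $L'$. Map each association to the one in which its negligible pairs become missed detections. The preimages of an association have total weight at most $(1+m\epsilon/(12N^5))^n\le e^{\delta/2}$ times its own weight. Hence $L'\le L\le e^{\delta/2}L'$, and so
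$$L(X)\approx_\delta L(X').\tag{17}$$

Let $L^l$ be (1) with only the first $l$ measurements. It also satisfies (17). Measurement $l$ is either unused or assigned to one target, so
$$L^l(X)=L^{l-1}(X)+\sum_{x\in X}g_l(x)L^{l-1}(X\setminus\{x\}).\tag{18}$$

We claim that $\hat L^l(\sigma(X))\approx_{(l+1)\delta}L^l(X)$. For $l=0$, this is (17). If it holds for $l-1$, comparing (5) with (18) gives $\hat L^l(S)\approx_{l\delta}L^l(X_S)$. Then (17) gives the claim for $l$. Finally, $m+1\le2N$. $\blacksquare$

## Appendix D: Proofs of Theorems IV.1 and IV.2

By Lemma III.2, replacing the joint likelihood of one scan by its table has logarithmic error at most $2N^2\delta\le\epsilon/2$, for every state. Normalization at most doubles a logarithmic error. This proves the first assertion of Theorem IV.1.

Let $X_{-j}$ be the union of the prior components other than $j$. Bayes' rule gives
$$D^{(j)}(x)=r^{(j)}p^{(j)}(x)\frac{\mathbb E\prod_iL_i(X_{-j}\cup\{x\})}{\mathbb E\prod_iL_i(X)}.$$
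Making the same replacement in the numerator and denominator proves (6).

For Theorem IV.2, consider the density of the surviving targets at $\{x_1',\dots,x_m'\}$ given $X$. It has the form (2), with $g_0=b_k(\dagger|\cdot)$, $g_l=b_k(x_l'|\cdot)$, and $\omega$ the indicator that all $m$ points are used. Apply (16), integrate, and add the independent births. As laws of unlabeled states,
$$Q_k(X,\cdot)\approx_\delta Q_k(X_{\sigma(X)},\cdot).\tag{19}$$

Let $\gamma_k$ be the exact unnormalized updated measure. Suppose that $\gamma_k\{\sigma=S\}\approx_e w_k(S)$ for all $S$. By (19),
$$\int Q_k(X,\cdot)\,\gamma_k(dX)\approx_{e+\delta}\sum_Sw_k(S)Q_k(X_S,\cdot).$$
The next update adds at most $2N^2\delta$ to the error. Restricting to $\{\sigma=S'\}$ then gives the induction hypothesis for $w_{k+1}$. Over all scans, the error is at most $N(2N^2+1)\delta\le\epsilon/2$. Normalization proves (i).

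For (ii), factor each labeled transition as
$$Q_k(X_k,dX_{k+1})=\mathsf P_k(X_k,S_{k+1})\,Q_k(X_k,dX_{k+1}\mid\sigma=S_{k+1}),$$
where $S_k=\sigma(X_k)$, and factor the initial law similarly. In the unnormalized posterior of the trajectories, replace $\mathsf P_k(X_k,\cdot)$ by $\mathsf P_k(X_{S_k},\cdot)$ and replace the likelihoods by their tables. The total error is again at most $\epsilon/2$.

The resulting measure is proportional to the law of the stated sampler. By (19), the two versions of $\mathsf P_k$ have the same support, so every conditional law used is defined. Normalization completes the proof. $\blacksquare$

## Appendix E: Proof of Theorem VI.1

### A. Source problem

Consider equations $\sum_{j\in I}b_j=1$ in binary unknowns, with at most three unknowns per equation and one to three equations per unknown. Let $v$ count the unknowns and equations together. Under rETH, solvability cannot be decided in time $O(2^{c'v})$ for some $c'>0$.

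Indeed, by sparsification [14], it suffices to reduce 3-SAT with size linear in the number of clauses. We use a standard one-in-three reduction, as in [15]. Copies and negations of a variable are made by a chain of equations $b+b'=1$. A clause $x\vee y\vee z$ is replaced by
$$\bar x+u_1+u_2=1,\qquad y+u_2+u_3=1,\qquad\bar z+u_3+u_4=1.$$

### B. Sites that the sensors can resolve

Let $\beta$ be a large integer, let $W\le2^\beta$, and put $\Gamma=2^{C\beta}$ for a sufficiently large integer $C=C(d)$. In Case 2, $W=1$. In Cases 1, 2 and 3, respectively, take
$$n=\beta,\qquad n=\lfloor\beta/\log\beta\rfloor,\qquad n=\lceil\sqrt\beta\rceil.$$
The *sites* are the $J=(Wn)^d$ points of $n^{-1}\mathbb Z^d\cap[0,W)^d$.

Let $\phi$ be the noise density and $\Omega$ the field of view. In Case 1, $\Omega=\mathbb R^d$ and $\kappa=\phi$. In Case 2, $\Omega=[0,1]^d$. In Case 3, we temporarily restrict the field of view to the scene enlarged by a margin $O(\sqrt{\log\Gamma})$. We choose the margin so that a detection falls outside it with probability at most $\Gamma^{-30}$. In Cases 2 and 3, the clutter is uniform on $\Omega$.

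By Appendix A, all functions $g_l$ are flat on the disjoint cubes of half-side $1/\Gamma$ centered at the sites.

Call $\Lambda(x)=\int_\Omega\psi(z)\phi(z-x)\,dz$ the *response* of a function $\psi$. Let $e_1$ be the first coordinate vector.

**Lemma E.1.** For each site $c$, there are two real functions bounded by $\Gamma$ whose responses $\Lambda_c^0,\Lambda_c^1$ satisfy, for every site $c'$ and $0\le\xi\le1/\Gamma$,
$$\begin{aligned}
|\Lambda_c^0(c'+\xi e_1)-\mathbf 1_{c=c'}|&\le\Gamma\xi+\Gamma^{-20},\\
|\Lambda_c^1(c'+\xi e_1)-\xi\mathbf 1_{c=c'}|&\le\Gamma\xi^2+\Gamma^{-20}.
\end{aligned}\tag{20}$$

*Proof.* We construct responses with
$$\Lambda_c^0(c')=\mathbf 1_{c=c'},\qquad\Lambda_c^1(c')=0,\qquad\partial_1\Lambda_c^1(c')=\mathbf 1_{c=c'}.\tag{21}$$
The functions $\psi$, and the first two derivatives of their responses on the scene, will be $2^{O(\beta)}$ with a constant independent of $C$. Taylor's theorem then gives (20).

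In Cases 1 and 3, take
$$\Lambda_c^0(x)=\prod_i\left(\frac{\sin\pi n(x_i-c_i)}{\pi n(x_i-c_i)}\right)^2,\qquad
\Lambda_c^1(x)=\Lambda_c^0(x)\frac{\sin2\pi nx_1}{2\pi n}.$$
These satisfy (21). Each equals $\int e^{i\omega\cdot x}\nu(d\omega)$ for a complex measure $\nu$ of total variation at most 1, supported in $[-4\pi n,4\pi n]^d$. Over $\mathbb R^d$, it is the response of the real function
$$\psi(z)=\int e^{i\omega\cdot z}\hat\phi(\omega)^{-1}\nu(d\omega).$$
Here $\hat\phi(\omega)$ is $e^{-\|\omega\|_1}$ or $e^{-\|\omega\|_2^2/2}$, so the choice of $n$ gives $|\psi|\le2^{O(\beta)}$. In Case 3, restriction to $\Omega$ changes the response by at most $\Gamma^{-29}$.

In Case 2, put $\tau=1/(2n)$, $u_i=e^{\tau x_i}$ and
$$w(x)=e^{-|x|^2/2}\,\tau^{-d}\int_{[0,\tau]^d}e^{z\cdot x}\,dz.$$
For $\alpha\in\{0,\dots,2n-1\}^d$, the function equal to $\tau^{-d}/\phi(z)$ on $\tau\alpha+[0,\tau]^d\subseteq\Omega$, and zero elsewhere, has response $w(x)u^\alpha$.

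Let $U_c(u)$ be the product Lagrange polynomial, of degree $n-1$ in each variable, that equals 1 at site $c$ and 0 at the other sites. Its nodes lie in $[1,2]$ and are at least $1/(2n^2)$ apart. The absolute values of its coefficients therefore sum to at most $(6n^2)^{dn}=2^{O(\beta)}$. Take
$$\Lambda_c^0=\frac{w\,U_c}{w(c)},\qquad
\Lambda_c^1=\frac{w\,U_c^2}{w(c)}\cdot\frac{u_1e^{-\tau c_1}-1}{\tau}.$$
These satisfy (21), and each is $w$ times a polynomial of degree at most $2n-1$ in each variable. The required bounds follow because $w(c)\ge e^{-d/2}$ and the first two derivatives of $wu^\alpha$ are $O(1)$ on the scene. $\blacksquare$

### C. The prior

Put $\eta=\Gamma^{-10}$ and $N=s=\Gamma^{26}$. Take a system of size $v\le J\beta$. We pack its constraints into digits, as in the subset-sum reduction of [16].

Give each unknown and each equation its own *slot* $(c,e)$, where $c$ is a site and $0\le e<\beta$. A particle *of value $t$* in this slot is placed at $c+\eta t8^ee_1$. The prior has three kinds of components.

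- An unknown $j$ occurring in $d_j$ equations has a component with $r=1/2$ and one particle, of value $d_j$, in its own slot. Its existence represents $b_j=1$.
- Each occurrence of $j$ in an equation has a component with $r=1$ and two particles of value 1. One is in the slot of $j$, and the other is in the slot of the equation.
- Each site has $4\beta$ filler components, with $r=1/2$ and one particle at the site itself.

There are at most $8J\beta\le\Gamma$ components, and all their joint outcomes are equally likely. Every displacement from a site is at most $\eta8^\beta\le\Gamma\eta$.

The *quota* $t_{c,e}$ of a slot is $d_j$ for unknown $j$, 1 for an equation, and 0 if the slot is unused. Call an outcome *valid* if each site $c$ has exactly $4\beta$ targets, with total displacement $\eta\sum_et_{c,e}8^e$.

The values in any slot sum to at most 6, so no carries occur in base 8. A valid outcome therefore meets every quota. In the slot of $j$, this forces all occurrences of $j$ into their equation slots if $b_j=1$, and none if $b_j=0$. The equation quotas then say that $b$ solves the system.

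Conversely, a solution determines an outcome of the first two kinds of components that meets all quotas. It places at most $4\beta$ targets at each site, and the fillers can make up the count. Thus every solution extends to a valid outcome.

### D. The measurements

Let $X^\circ$ have $4\beta$ targets at each site. One carries the whole prescribed displacement, which is at most $\Gamma\eta$, and the others have none. This state can be written down without solving the system. We generate the measurements of all $s$ sensors from $X^\circ$.

Suppose that a valid outcome exists, with state $X^*$. Apply Theorem III.1 to $X^*$ and $X^\circ$, using the cubes of half-side $1/\Gamma$ about the sites as cells. Their counts and first moments agree. All local coordinates lie in $[0,\Gamma^2\eta]$, so higher moments in a cell differ by at most $4\beta\Gamma^4\eta^2$.

Letting $q\to\infty$, the two single-sensor densities agree within a factor $e^{\pm\delta_0}$, where $\delta_0=\Gamma^5\eta^2=\Gamma^{-15}$. Their Kullback–Leibler divergence is at most their $\chi^2$ divergence, which is at most $4\delta_0^2$. By Pinsker's inequality, the laws of all the measurements differ in total variation by at most
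$$2\delta_0\sqrt s=2\Gamma^{-2}.\tag{22}$$

Now let $X$ be the state of an invalid outcome. If its count at some site $c$ is wrong, (20) shows that the sums of $\Lambda_c^0$ over $X$ and $X^*$ differ by at least
$$1-2\Gamma(\Gamma^2\eta+\Gamma^{-20})\ge\tfrac12.$$
Otherwise its total displacement at some site $c$ is wrong, by at least $\eta$. The sums of $\Lambda_c^1$ then differ by at least
$$\eta-2\Gamma(\Gamma^3\eta^2+\Gamma^{-20})\ge\eta/2.$$

Take the corresponding function $\psi$, and put $f(Z)=\sum_{z\in Z}\psi(z)$. Let $P$ and $P^*$ be the single-sensor densities under $X$ and $X^*$. The mean of $f$ under $P$ is $\int\psi\kappa+\frac12\sum_{x\in X}\Lambda(x)$. Hence the two means differ by at least $\eta/4$. Both second moments are at most $\Gamma^2\,\mathbb E|Z|^2\le2\Gamma^4$. The Cauchy–Schwarz inequality gives
$$\frac\eta4\le\int|f|\,|P-P^*|\le\sqrt{8\Gamma^4}\,\big\|\sqrt P-\sqrt{P^*}\big\|_2,$$
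and therefore
$$\int\sqrt{PP^*}\le1-\Gamma^{-24}/256.$$

The two outcomes have equal prior probability. The posterior probability of the invalid one is thus at most $\prod_i\sqrt{P(Z_i)/P^*(Z_i)}$. For measurements generated from $X^*$, its expectation is at most $e^{-\Gamma^2/256}$. There are at most $2^\Gamma$ outcomes.

By Markov's inequality and (22), the following holds for measurements generated from $X^\circ$: with probability $1-O(\Gamma^{-2})$, the invalid outcomes have total posterior probability at most $1/20$.

Two adjustments change this probability by a factor $1+o(1)$.

- In Case 3, we remove the restriction on the field of view from the model, keeping the same measurements. This changes only $g_0$, by a factor of at most $1+\Gamma^{-30}$. Each term of the joint likelihood contains at most $\Gamma^{27}$ such factors.
- We round the measurements. With probability $1-O(\Gamma^{-2})$, each sensor has at most $2\Gamma$ of them, all of magnitude $\Gamma^{O(1)}$. Each $\log g_l$ is $\Gamma^{O(1)}$-Lipschitz in its measurement on $\Omega$. Rounding within $\Omega$ to $O(\log\Gamma)$ bits therefore suffices, and the rounded data can be simulated within total variation $\Gamma^{-2}$ in time $\Gamma^{O(1)}$.

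The invalid outcomes then have posterior probability at most $1/10$. In Case 3, $1/\kappa=\operatorname{vol}\Omega\le N$, so the instance satisfies the condition of Proposition II.2(a).

### E. Recovering a solution

Suppose that the algorithm excluded by the theorem exists. Taking a median of repeated runs reduces its failure probability to $\Gamma^{-2}$. Ask it for the existence probability of the component representing $b_1$.

If the estimate is at least $1/2$, the true probability is at least $1/6>1/10$. Some valid outcome then has $b_1=1$, and we set that component's prior existence probability to 1. Otherwise some valid outcome has $b_1=0$, and we delete the component. In either case the remaining outcomes are equally likely and include a valid one. We can thus repeat the argument for the next unknown, with fresh measurements.

After at most $\Gamma$ rounds, we check the resulting assignment. A solvable system is solved with probability $1-O(1/\Gamma)$, and an unsolvable one is never accepted.

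Given $v$, choose the least sufficiently large $\beta$ with $J\beta\ge v$. For the stated choices of $W$ and small $c$, we have $W\le2^\beta$, and $J\beta$ grows by a bounded factor when $\beta$ increases by one. Hence $v=\Theta(J\beta)$. Since $\log N=\Theta(\beta)$, the three choices of $n$ give $J\beta=\Theta(E)$. Also $\log N=o(v)$. The total time is
$$N^{O(1)}e^{cE}=2^{O(cv)+o(v)},$$
which contradicts rETH when $c$ is small enough. $\blacksquare$
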